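# Minimax Excess Risk of Coupled Tensor Ring Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coupled tensor ring (TR) completion, several partly observed tensors share some of their factors. The known excess risk bound for this model concerns the pooled loss, grows exponentially with the number of uncoupled modes, and has no matching lower bound. We bound the risk of a target tensor coupled with any number of auxiliary tensors, for arbitrary bounded data tensors and unbalanced sample sizes. No distribution is assumed on the factors. For two rings of rank $R$ and mode size $I\ge R^2$, our bound is the minimax rate up to absolute constants, for all orders and sample sizes. The general rate identifies two costs that counting parameters gets wrong. The uncoupled auxiliary factors cost the smaller of their complexity and a square-root term. The target pays for $R^4$ additional parameters even when the auxiliary tensors are known exactly.

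## 1 Introduction

Multi-way data collected from related sources often have modes in common. When one tensor is observed scarcely and the others abundantly, a joint factorization should let the abundant tensors help complete the scarce one. This paper determines the size of that help for tensor rings.

Huang, Liu and Zhu [1] introduced coupled TR completion, following work on coupled nuclear norms [2]. Their Theorem 1 bounds the difference between the pooled test and training losses of two rings with Student's t factors. For order $D$, mode size $I$, rank $R$ and $L$ coupled modes, they report a dimension factor of order $R^{D-L}I^{(D-L)/2}$. A pooled loss is dominated by the abundant tensor, so it says little about the scarce one.

Other relevant results fall into three groups. For a single tensor network, Khavari and Rabusseau [3] bound the pseudo-dimension by the number of parameters times the logarithm of the number of factors, and Qiu et al. [4] analyze noisy TR completion. Representation learning [5]–[7] gives upper bounds for a target task under a diversity condition, and these bounds charge for all the auxiliary parameters. For an unstructured shared subspace with unstructured coefficients, this charge can be replaced by a square-root term [8]–[11]. To our knowledge, none of these results determines the risk when both the shared and the private parts are products of TR factors.

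Our contributions are the following.

1. We prove an oracle inequality for the target alone (Theorem 1). It needs only bounded second moments of the observations. The estimator adapts to the unknown relevance of the auxiliary data, and its guarantee is never worse in order than that of individual completion.
2. We prove a matching lower bound (Theorem 2). For two rings with the same mode size $I\ge R^2$, there is no logarithmic gap. In the more general setting of the theorem, at most a squared logarithm is lost, and only in one specified regime.
3. We show that knowing the auxiliary tensors is strictly weaker than knowing the coupled factors.

Section 2 fixes the notation and Section 3 defines the estimator. Section 4 states and discusses the bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. For tensors, $\langle F,G\rangle$ is the *average* of the entrywise product, so $\|F\|=\langle F,F\rangle^{1/2}$ is the root mean square. The matrix norms $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ are unnormalized. A scalar in a matrix expression stands for that multiple of the identity.

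For a matrix-valued function $S$ on a finite set, $\Gamma_S$ is the average of $\operatorname{vec}(S)\operatorname{vec}(S)^{\rm T}$. If $S,S'$ are $q\times q$ functions of separate indices and $a,a'\ge0$, then

$$a\preceq\Gamma_S\preceq b,\quad a'\preceq\Gamma_{S'}\preceq b'\quad\Longrightarrow\quad qaa'\preceq\Gamma_{SS'}\preceq qbb'.\tag{1}$$

To see this, fix a matrix $F$ and average $\operatorname{tr}((FS'^{\rm T})^{\rm T}S)^2$ over the index of $S$. Then average the square of each entry of $FS'^{\rm T}$.

A family of real functions has *complexity at most $P$* if it is contained in a family $\{f_\theta:\theta\in\mathbb R^{p_1+p_2}\}$ of the following kind. Each value $f_\theta(\xi)$ is a polynomial in $\theta$, of degree at most $d_1\ge1$ in the first $p_1$ variables and at most $d_2\ge1$ in the others, and

$$p_1\ln(ed_1)+p_2\ln(ed_2)\le P.$$

### 2.2 Preliminaries of coupled tensor rings

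There are three types of modes: coupled ($g=0$), uncoupled in the target ($g=1$), and uncoupled in an auxiliary tensor ($g=2$). Type $g$ consists of $K_g\ge1$ modes of size $I_g$, and $J_g=I_g^{K_g}$. In the notation of [1], $K_0=L$, $K_1=D_1-L$ and $K_2=D_2-L$.

A *chain* of type $g$ is a function $j\mapsto G_1(j_1)\cdots G_{K_g}(j_{K_g})$ on $[I_g]^{K_g}$, with real $R\times R$ slices $G_u(j_u)$. Write

$$\mathfrak R(A,U)(i,j)=\operatorname{tr}\big(A(i)U(j)\big).$$

The coupled class $\mathcal H$ consists of the pairs

$$\mathcal X=\mathfrak R(A,U),\qquad \mathcal Y=\big(\mathfrak R(A,V_1),\dots,\mathfrak R(A,V_N)\big),$$

where $A$, $U$ and the $V_n$ are chains of types 0, 1 and 2. We treat the stack $\mathcal Y$ as one $J_0\times NJ_2$ array. Theorem 1 of [1] concerns $N=1$ and equal mode sizes.

Let $\mathbb V_A\subset\mathbb R^{J_0}$ be the span of the $R^2$ entry functions of $A$, and let $\Pi_A$ be the orthogonal projector onto it. Matrices of size $J_0\times J_0$ act on the coupled index.

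The *transfer coefficient* $\kappa(\mathcal X,\mathcal Y)\in[0,\infty]$ is the infimum of the $\kappa\ge0$ such that $\|Q\mathcal X\|^2\le\kappa\|Q\mathcal Y\|^2$ for every such matrix $Q$. It is a version of the diversity conditions of [5], [6]. Since

$$\|Q\,\mathfrak R(A,U)\|^2=\operatorname{tr}\big(\Gamma_{QA}\Gamma_{U^{\rm T}}\big),\tag{2}$$

we have, for every $A$,

$$\Gamma_U\preceq\frac{\kappa}{N}\sum_n\Gamma_{V_n}\quad\Longrightarrow\quad\kappa(\mathcal X,\mathcal Y)\le\kappa.\tag{3}$$

Finally, put

$$W_g=R^2I_gK_g\ln(eK_g),\qquad P_g=W_g+R^4,$$

$$\Psi_t=P_0+t+\min\Big\{NP_2,\ R\sqrt{NJ_2(P_0+t)}\Big\}.$$

## 3 Method

Let $\mathcal T_1$ and $\mathcal T_2$ be unknown arrays with the shapes of $\mathcal X$ and $\mathcal Y$. They need not have low rank. We receive two independent samples, consisting of $m_g$ i.i.d. pairs $(z,y)$ from $\mathcal T_g$ for $g=1,2$. The index $z$ is uniform, and

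$$\mathbb E[y\mid z]=\mathcal T_g(z),\qquad \mathbb E[y^2\mid z]\le1.\tag{4}$$

Any other known bound on the second moment reduces to (4) by scaling. Under squared loss, the excess risk of an estimate of the target is $\|\hat{\mathcal X}-\mathcal T_1\|^2$. Fix $\delta\in(0,1)$ and let $t=\ln(6/\delta)$.

### 3.1 Algorithm

A block of $q$ samples from $\mathcal T$ defines a tensor $Z$ by $\langle F,Z\rangle=q^{-1}\sum yF(z)$. By (4),

$$\mathbb EZ=\mathcal T,\qquad \mathbb E\langle F,Z-\mathcal T\rangle^2\le v\|F\|^2,\qquad v=1/q.\tag{5}$$

#### 3.1.1 Fit over a polynomial family

This step combines median-of-means estimation over VC classes [12] with minimum distance selection [13]. Let $\mathcal F\ni0$ have complexity at most $P$. Split the $m$ samples into $k=\lceil C(P+t)\rceil$ blocks $Z_b$ of size $\lfloor m/k\rfloor$. The procedure $\mathrm{Fit}(\mathcal F)$ returns a member of $\mathcal F$ that minimizes, to within $\sqrt v$,

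$$\varphi(F)=\sup_{0\ne G\in\mathcal F-\mathcal F}\frac{|\operatorname{med}_b\langle G,Z_b\rangle-\langle G,F\rangle|}{\|G\|}.$$

If $m<k$, it returns $0$.

#### 3.1.2 Estimate of the coupled factors

Only the auxiliary sample is used here. If $NP_2\le R\sqrt{NJ_2(P_0+t)}$, apply Fit to the family of all stacks $\mathcal Y$, which has complexity at most $P_0+NP_2$. Let $\hat A$ be the coupled chain in any representation of the result.

Otherwise, let $h=\lceil P_0+t\rceil$ and $k=C_2h$, where $C_2\ge10$ is a large absolute integer. Split the sample into $2k$ blocks $Z_1,\dots,Z_k,Z'_1,\dots,Z'_k$ of size $\lfloor m_2/2k\rfloor$. If $m_2<2k$, take $\hat A=0$.

Let $H_{A,A'}$ be the orthogonal projector onto the orthogonal complement of $\mathbb V_A$ in $\mathbb V_A+\mathbb V_{A'}$. For such a projector $H$ and a set $\mathbb J\subset[k]$ of size $h$, put $F_{\mathbb J}=h^{-1}H\sum_{b\in\mathbb J}Z_b$. Define

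$$\hat e(H)=\min_{\substack{\mathbb B\subset[k]\\|\mathbb B|\ge0.9k}}\ \max_{\substack{\mathbb J\subset\mathbb B\\|\mathbb J|=h}}\Big(\operatorname{med}_b\langle F_{\mathbb J},Z'_b\rangle-5\sqrt v\,\|F_{\mathbb J}\|\Big).$$

This is a robust estimate of $\|H\mathcal T_2\|^2$. As in [10], two independent replicas remove the bias. Let $\hat A$ minimize $\sup_{A'}\hat e(H_{A,A'})$ to within $v$.

#### 3.1.3 Estimate of the uncoupled factors

Using the target sample, compute two fits.

- The individual estimate $\hat{\mathcal X}_{\rm ind}$ is the fit over all $\mathfrak R(A,U)$. This family has complexity at most $P_0+P_1$.
- The coupled estimate $\hat{\mathcal X}_{\rm cpl}$ is the fit over the following family, which has complexity at most $P_1$:

$$\mathcal F_{\hat A}=\big\{(i,j)\mapsto\operatorname{vec}(\hat A(i))^{\rm T}M\operatorname{vec}(U(j)):\ M\in\mathbb R^{R^2\times R^2},\ U\text{ of type }1\big\}.$$

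Let $\eta=C_1\sqrt{(P_0+P_1+t)/m_1}$, with $C_1$ from Lemma 2 below. Select $\hat{\mathcal X}_{\rm cpl}$ if $\|\hat{\mathcal X}_{\rm cpl}-\hat{\mathcal X}_{\rm ind}\|\le2\eta$, and select $\hat{\mathcal X}_{\rm ind}$ otherwise. This is Lepski's rule [14]. The output $\hat{\mathcal X}$ is the selected tensor with its entries clipped to $[-1,1]$.

### 3.2 Algorithmic Complexity

All the criteria are semialgebraic, so the selections can be made measurable. The optimizations are non-convex, and we do not claim a polynomial running time.

## 4 Excess Risk Bound

For $(\mathcal X,\mathcal Y)\in\mathcal H$, define

$$\mathcal B(\mathcal X,\mathcal Y)=\|\mathcal X-\mathcal T_1\|^2+\frac{P_1+t}{m_1}+\min\left\{\frac{P_0}{m_1},\ \kappa(\mathcal X,\mathcal Y)\Big(\|\mathcal Y-\mathcal T_2\|^2+\frac{\Psi_t}{m_2}\Big)\right\}.$$

For a loss $l$, let $\bar l_{\mathbb T}$ be its average on the target training sample, and let $\bar l_{\mathbb S}$ be its average on an independent test sample of the same size.

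**Theorem 1.** *Under (4), with probability at least $1-\delta$, every $(\mathcal X,\mathcal Y)\in\mathcal H$ satisfies*

$$\|\hat{\mathcal X}-\mathcal T_1\|^2\le C\,\mathcal B(\mathcal X,\mathcal Y).\tag{6}$$

*If also $|y|\le1$ and $l$ is $\Lambda$-Lipschitz on $[-1,1]^2$, then with the same probability we have in addition*

$$|\bar l_{\mathbb S}(\hat{\mathcal X})-\bar l_{\mathbb T}(\hat{\mathcal X})|\le C\Lambda\sqrt{\mathcal B(\mathcal X,\mathcal Y)}.\tag{7}$$

For $1\le\kappa<\infty$, consider all laws satisfying (4) with $(\mathcal T_1,\mathcal T_2)\in\mathcal H$ and $\kappa(\mathcal T_1,\mathcal T_2)\le\kappa$. The *minimax excess risk* $\mathcal E^*$ is the infimum of the $\epsilon$ for which some estimator has excess risk at most $\epsilon$ with probability at least $0.9$ under each of these laws.

**Theorem 2.** *Suppose that $R\ge2$, that $I_0,I_2,J_1\ge R^2$, and that $I_1\ge\max\{R,4\}$. Put*

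$$\varrho=\min\left\{1,\ \frac{P_1}{m_1}+\min\Big\{\frac{P_0}{m_1},\frac{\kappa\Psi_0}{m_2}\Big\}\right\},\qquad\mu=\min\{R^3,\ln^2(I_0I_2)\}.$$

*Then $\mathcal E^*\asymp\varrho$ under any one of the conditions*

$$\text{(a) }NI_2\le K_0I_0,\qquad\text{(b) }K_2\ge8,\qquad\text{(c) }m_2\ge\mu\Psi_0.$$

*If none of them holds, then $c\varrho/\mu\le\mathcal E^*\le C\varrho$.*

Consider first the configuration of [1], with $N=1$ and a common mode size $I\ge R^2$. Condition (a) holds. Also $R\sqrt{J_2P_0}\ge R^2I^{(K_2+1)/2}\ge cP_2$, so $\Psi_0\asymp P_0+P_2$. With $f(K)=K\ln(eK)$, Theorem 2 becomes

$$\boxed{\ \mathcal E^*\asymp\min\left\{1,\ IR^2\left[\frac{f(D_1-L)}{m_1}+\min\Big\{\frac{f(L)}{m_1},\frac{\kappa f(D_2)}{m_2}\Big\}\right]\right\}.\ }$$

The square of the dimension factor reported in [1] is $(IR^2)^{D-L}$. Here $IR^2$ appears to the first power, and the bound holds for the scarce tensor by itself. Inequality (7) gives the corresponding bound on the difference between test and training losses. For a nontrivial risk, coupling gains more than a constant factor exactly when $L\gg D_1-L$ and $m_2/m_1\gg\kappa f(D_2)/f(L)$. Letting $\kappa\to\infty$ shows that shared factors alone guarantee no gain.

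The coefficient $\kappa$ is small for large random factors. Take $N=1$ and independent standard normal factors, as in the synthetic experiments of [1]. If $I_g\ge CK_g^2(R^2+\ln(K_g/\delta))$ for $g=1,2$, then with probability at least $1-\delta$ every uncoupled factor of type $g$ has Gram spectrum within $1\pm1/(4K_g)$ [15, Theorem 4.6.1]. After each chain is scaled by $R^{-(K_g-1)/2}$, (1) and (3) give $\kappa\le2$.

Next consider the auxiliary cost $\Psi_0$. Charging for all parameters, as in [5]–[7], corresponds to $P_0+NP_2$. This is too large when there are many auxiliary tensors. For $K_0=K_2=1$ and equal mode sizes, $\Psi_0\asymp IR^2\sqrt N$, in line with the subspace results [8]–[11]. For long uncoupled chains the opposite happens. The whole of $NP_2$ must be paid until $N$ reaches $R^2J_2P_0/P_2^2$, although the $V_n$ do not occur in the target.

Finally, the term $R^4$ cannot be removed from $P_1$. If the coupled factors were given, Lemma 2 would yield risk $CW_1/m_1$. For $I_1=R\ge4$ and $K_1=2$, this is $CR^3/m_1$. Theorem 2 shows that the risk is at least $c\min\{1,R^4/m_1\}$ even for $\kappa=1$ and $m_2\to\infty$. The auxiliary tensors can reveal $\mathbb V_A$ without revealing the basis in which the target is a ring.

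Our setting differs from that of [1] in two ways. We sample with replacement, and our upper bounds concern the estimator of Section 3, whose output need not itself have TR rank $R$.

## 5 Conclusion

We have bounded the excess risk of one tensor in a coupled TR system and shown that the bound is optimal. The rate separates the costs of the uncoupled target factors, the coupled factors, the uncoupled auxiliary factors, and the choice of basis in the coupled space. Three questions remain open: whether the factor $\mu$ is needed outside (a)–(c), what the exact rate is for smaller modes, and what efficient algorithms can achieve.

## Appendix A: Proof of Theorem 1

### A.1 Bounding the deviations of a polynomial family

We use Warren's theorem [16, Theorem 2]: for $n\ge p$ polynomials of degree at most $d$ on $\mathbb R^p$, the complement of their zero sets has at most $(Cdn/p)^p$ components. Bounds with several degrees are known [17], and we derive the case we need. Part (b) below is the argument of [12].

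**Lemma 1.** *Let $\{f_\theta\}$ have complexity at most $P$, where $P\ge1$.*

*(a) The sets $\{\xi:f_\theta(\xi)>u\}$, with $u\in\mathbb R$, have VC dimension at most $CP$.*

*(b) Suppose that $f_\theta\ge0$, that $\xi_1,\dots,\xi_k$ are i.i.d., and that $k\ge C(P+t)$. With probability at least $1-e^{-t}$, for every $\theta$, all but at most $k/10$ indices $b$ satisfy $f_\theta(\xi_b)\le25\,\mathbb Ef_\theta(\xi_1)$.*

*Proof.* Count $u$ among the first $p_1$ variables and let $p=p_1+p_2$. Suppose that $n$ points are shattered. After increasing the thresholds slightly and rescaling the variables, the polynomials $f_\theta(\xi_i)-u$ take all $2^n$ strict sign patterns on $(-1,1)^p$.

Replace each variable of the first group by the Chebyshev polynomial $T_{d_2}$ of a new variable. Do the same with $T_{d_1}$ in the second group. Add the $p$ polynomials $T(x_i)^2-1$, where $T$ is the polynomial used for $x_i$. All degrees are now at most $2d_1d_2$.

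The polynomial $T_d$ maps each of $d$ open intervals, separated by zeros of $T_d^2-1$, onto $(-1,1)$. Each sign pattern therefore gives at least $d_2^{p_1}d_1^{p_2}$ components. Warren's theorem yields

$$2^n\le d_1^{p_1}d_2^{p_2}\big(C(1+n/p)\big)^p,$$

and hence $n\le CP$.

For (b), each exceptional set has probability at most $1/25$ by Markov's inequality. By the VC uniform law [15, Theorem 8.3.23] and bounded differences, with probability at least $1-e^{-t}$ all empirical frequencies are within $C\sqrt{(P+t)/k}$ of the probabilities. ∎

**Lemma 2.** *With probability at least $1-e^{-t}$, the output $\hat F$ of $\mathrm{Fit}(\mathcal F)$ satisfies*

$$\|\hat F-\mathcal T\|\le3\|F-\mathcal T\|+C_1\sqrt{(P+t)/m}\qquad\text{for all }F\in\mathcal F.$$

*Proof.* If $m<k$, use $\|\mathcal T\|\le1$. Otherwise apply Lemma 1(b) to $\langle G,Z_b-\mathcal T\rangle^2$ for $G\in\mathcal F-\mathcal F$, a family of complexity at most $CP$. By (5), $\varphi(F)\le\|F-\mathcal T\|+5\sqrt v$. Testing with $G=\hat F-F$ gives

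$$\|\hat F-F\|\le\varphi(\hat F)+\varphi(F)\le2\varphi(F)+\sqrt v.$$

The claim follows because $v\le2k/m$. ∎

### A.2 Bounding the error of the coupled space

**Lemma 3.** *In the second case of Section 3.1.2, suppose that $m_2\ge2k$. Let $d=R^2NJ_2$ and $\tau=Cv(1+\sqrt{d/h})$. With probability at least $1-2e^{-t}$, every $H=H_{A,A'}$ satisfies*

$$\tfrac12\|H\mathcal T_2\|^2-\tau\le\hat e(H)\le2\|H\mathcal T_2\|^2+\tau.$$

*Proof.* We can write $H=BMB^{\rm T}$, where the $2R^2$ columns of $B$ are the entry functions of $A$ and $A'$. Treating the entries of $M$ as free variables shows that these matrices form a family of complexity at most $CP_0$.

On stacks, $H$ is a projector of rank at most $d$. Put $\Xi_b=Z_b-\mathcal T_2$. Summing (5) over an orthonormal basis of the range gives $\mathbb E\|H\Xi_b\|^2\le vd$.

For $|\mathbb J|\le h$, let $u_{\mathbb J}=H\sum_{b\in\mathbb J}\Xi_b$, and write $x=\|H\mathcal T_2\|$. Condition on the blocks in $\mathbb J$ and apply Lemma 1(b) to the others. For every $H$, each of the inequalities

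$$|\langle H\mathcal T_2,\Xi_b\rangle|\le5\sqrt v\,x,\qquad|\langle u_{\mathbb J},\Xi_b\rangle|\le5\sqrt v\,\|u_{\mathbb J}\|,\qquad\|H\Xi_b\|^2\le25vd\tag{8}$$

fails for at most $k/10$ indices $b\notin\mathbb J$. Similarly, conditioning on all the $Z_b$ gives, for $|\mathbb J|=h$ and every $H$,

$$\big|\operatorname{med}_b\langle F_{\mathbb J},Z'_b\rangle-\langle F_{\mathbb J},\mathcal T_2\rangle\big|\le5\sqrt v\,\|F_{\mathbb J}\|.\tag{9}$$

There are at most $(eC_2)^h$ sets $\mathbb J$. For large $C_2$, we may use Lemma 1(b) with $t+h\ln(eC_2)+\ln3$ in place of $t$. Thus (8) and (9) hold as stated for all $\mathbb J$ with probability at least $1-2e^{-t}$. Note also that

$$\langle F_{\mathbb J},\mathcal T_2\rangle=x^2+h^{-1}\sum_{b\in\mathbb J}\langle H\mathcal T_2,\Xi_b\rangle.$$

For the upper bound, let $\mathbb B$ be the set of indices satisfying the first inequality in (8). The case $\mathbb J=\emptyset$ gives $|\mathbb B|\ge0.9k$. By (9), $\hat e(H)\le x^2+5\sqrt v\,x\le2x^2+\tau$.

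For the lower bound, fix any admissible $\mathbb B$. Build $\mathbb J\subset\mathbb B$ by repeatedly adding an index that satisfies all of (8) for the current set. At most $0.5k$ indices are excluded at any step, so we reach size $h$. If $w_j$ is the value of $\|u_{\mathbb J}\|/(5\sqrt v)$ after $j$ steps, then

$$w_{j+1}^2\le w_j^2+2w_j+d.$$

Induction gives $w_j\le j+\sqrt{jd}$. Hence $\|F_{\mathbb J}\|\le x+5\sqrt v(1+\sqrt{d/h})$. By (9), the expression maximized in $\hat e(H)$ is at least

$$x^2-15\sqrt v\,x-50v\big(1+\sqrt{d/h}\big)\ge x^2/2-\tau.\qquad∎$$

Let $\Delta(A)=\|(1-\Pi_A)\mathcal T_2\|^2$. Since $\|H_{A,A'}\mathcal T_2\|^2\le\Delta(A)$, Lemma 3 and the choice of $\hat A$ give

$$\|H_{\hat A,A}\mathcal T_2\|^2\le4\Delta(A)+6\tau\qquad\text{for every }A.$$

By Pythagoras, $\Delta(\hat A)\le\|H_{\hat A,A}\mathcal T_2\|^2+\Delta(A)$. Moreover, $\Delta(A)\le\|\mathcal Y-\mathcal T_2\|^2$ whenever $A$ is a coupled chain of $\mathcal Y$, and $\tau\le C(h+\sqrt{dh})/m_2$. Therefore

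$$\Delta(\hat A)\le C\big(\|\mathcal Y-\mathcal T_2\|^2+\Psi_t/m_2\big)\qquad\text{for every stack }\mathcal Y.\tag{10}$$

If $m_2<2k$, (10) follows from $\Delta\le1$. In the first case of Section 3.1.2, it follows from Lemma 2.

### A.3 Bounding the excess risk

Condition on the auxiliary sample, and suppose that (10) and both applications of Lemma 2 to the target succeed. Fix $(\mathcal X,\mathcal Y)\in\mathcal H$ and put $a=\|\mathcal X-\mathcal T_1\|$. The family $\mathcal F_{\hat A}$ contains $\Pi_{\hat A}\mathcal X$. Thus the errors of $\hat{\mathcal X}_{\rm ind}$ and $\hat{\mathcal X}_{\rm cpl}$ are at most $3a+\eta$ and $3a+\eta'$, where

$$\eta'=3\|(1-\Pi_{\hat A})\mathcal X\|+C_1\sqrt{(P_1+t)/m_1}.$$

When the transfer coefficient is finite,

$$\|(1-\Pi_{\hat A})\mathcal X\|^2\le2\kappa(\mathcal X,\mathcal Y)\big(\Delta(\hat A)+\|\mathcal Y-\mathcal T_2\|^2\big).$$

With (10), this gives $(a+\min\{\eta,\eta'\})^2\le C\mathcal B$. For an infinite coefficient, the same bound follows from the definition of $\eta$.

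If $\hat{\mathcal X}_{\rm cpl}$ is selected, its error is at most $3a+\min\{\eta',3\eta\}$. Otherwise $2\eta<6a+\eta+\eta'$, so

$$\eta\le6a+\min\{\eta,\eta'\}\le C\sqrt{\mathcal B}.\tag{11}$$

Clipping does not increase the error, so (6) holds in both cases.

For (7), Lemma 1(a) shows that a clipped family of complexity at most $P$ has pseudo-dimension at most $CP$. Its $L_2$ covering numbers at scale $\epsilon$ are then at most $(C/\epsilon)^{CP}$ [18, Theorem 2.6.7]. Dudley's integral, contraction and bounded differences bound $|\bar l_{\mathbb S}-\bar l_{\mathbb T}|$ uniformly by $C\Lambda\sqrt{(P+t)/m_1}$, with probability at least $1-e^{-t}$. Apply this to both target families, and use (11) if $\hat{\mathcal X}_{\rm ind}$ is selected. The total failure probability is at most $6e^{-t}=\delta$. ∎

## Appendix B: Proof of Theorem 2

The upper bound follows from Theorem 1 with $\delta=0.1$ and from clipping.

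For the lower bound, call an $I\times q$ sign matrix $S$ *good* if $1/2\preceq S^{\rm T}S/I\preceq2$. There is an absolute $c_0\le1/2$ such that a uniformly random sign matrix is good with probability at least $0.9$ whenever $q=1$ or $q\le c_0I$ [15, Theorem 4.6.1]. Put

$$\rho=\max\{1,\lfloor c_0R\rfloor\},\qquad r=\rho^2.$$

Then $2\rho\le R$ and $r\asymp R^2$. Our chains take $\rho\times\rho$ values and are padded with zeros. Unused modes carry identity slices. We identify an $I\times r$ matrix with a factor having $\rho\times\rho$ slices.

A map $[I]\to[q]$ is *balanced* if every value has frequency in $[1/(2q),2/q]$. Such a map exists whenever $q\le I$. A *selector* is a chain $E(j)=e_ae_b^{\rm T}$. Either $(a,b)$ is a balanced function of one mode, or $a$ and $b$ are balanced functions of two successive modes. Selectors $E_0,E_1,E_2$ of all three types exist, and

$$1/(4r)\preceq\Gamma_{E_g}\preceq4/r.\tag{12}$$

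### B.1 The moments of a product of random phases

Consider $K\ge6$ modes of size $I\ge\max\{R,4\}$. Let $k=\lfloor K/3\rfloor$, and fix a balanced map $\mathsf a:[I]\to[\rho]$. Define

$$\phi(j)=\prod_{u=1}^K\epsilon_u(j_u)\prod_{l=1}^k\omega_l\big(\mathsf a(j_{3l-2}),j_{3l-1},\mathsf a(j_{3l})\big),\qquad\alpha=\operatorname{Re}\phi,$$

where all values of the $\epsilon_u$ and $\omega_l$ are independent and uniform on the unit circle.

Each triple of modes contributes a product of complex matrices of sizes $1\times\rho$, $\rho\times\rho$ and $\rho\times1$. Replacing complex numbers by real $2\times2$ blocks writes $\alpha$ as a real matrix product with bond dimensions at most $R$. We have $|\alpha|\le1$. Since $\sqrt{-1}\,\phi$ has the law of $\phi$, we also have $\Pr(\|\alpha\|^2\ge1/2)\ge1/2$.

**Lemma 4.** *Let $W=R^2IK\ln(eK)$. For independent copies $\alpha,\alpha'$ and every integer $p\ge1$,*

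$$\mathbb E\langle\alpha,\alpha'\rangle^{2p}\le I^{-K}(2p)!\,(C/W)^{2p-2}.$$

*Proof.* Let $\zeta$ be the average of $\phi$. The averages of $\phi\phi'$ and $\phi\bar\phi'$ both have the law of $\zeta$. By convexity, it suffices to bound $\mathbb E|\zeta|^{2p}$.

The variable $\zeta$ is a product of independent averages, one for each triple and one for each leftover mode. A leftover mode contributes at most $1/I$ to the moment. The average $z$ over a triple satisfies $|z|\le1$ and $\mathbb E|z|^2=I^{-3}$.

Put $\beta_p=I^3\mathbb E|z|^{2p}$, $d=Ir$ and $w=k\ln(ek)$. The sequence $\beta_p$ is nonincreasing, $\beta_1=1$, and $dw\asymp W$. It remains to prove that, for $p\ge2$,

$$\beta_p^k\le(2p)!\,\big(C/(dw)\big)^{2p-2}.\tag{13}$$

*Small moments.* Let $\pi_a$ be the frequencies of $\mathsf a$. Given the $\epsilon_u$, the variable $z$ is a linear combination of independent phases, with variance

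$$\sigma^2\le\Big(\sum_a\pi_a^2\Big)^2\Big/I\le1/\nu,\qquad\nu=\max\{I,d/4\}\ge4.$$

Multinomial expansion bounds its conditional $2p$-th absolute moment by $p!\,\sigma^{2p}$. Since $\mathbb E\sigma^2=I^{-3}$,

$$\beta_p\le p!\,\nu^{-(p-1)}.\tag{14}$$

Apply (14) at $p'=\min\{p,\lfloor\nu/2\rfloor\}\ge2$. This gives $\beta_p\le2^{-(p'-1)}\le e^{-c\min\{p,d\}}$.

*Large moments.* Jensen's inequality gives $|z|^2\le\sum_{a,b}\pi_a\pi_b|T_{ab}|^2$, where the $T_{ab}$ are independent averages of $I$ uniform phases. Pair the phases within each average and use Jensen's inequality again. We obtain

$$|z|^2\le1-\frac1{2d}\sum_{i=1}^{r\lfloor I/2\rfloor}\sin^2\theta_i,$$

with independent uniform angles $\theta_i$. Now $\mathbb Ee^{-x\sin^2\theta}\le x^{-1/2}$, $r\lfloor I/2\rfloor\ge d/3$ and $I^3\le d^3\le C^{d/6}$. Hence $\beta_p\le(Cd/p)^{d/6}$ for $p\ge2d$.

Use this bound when $p/d$ exceeds a large constant, and the small-moment bound otherwise. Together they give

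$$\beta_p\le(1+p/d)^{-cd}\qquad(p\ge2).\tag{15}$$

*Proof of (13).* If $p\le d$, apply (14) to two factors and (15) to the others:

$$\beta_p^k\le p!^2(4/d)^{2p-2}e^{-cp(k-2)}.$$

This implies (13), because $p!^2\le(2p)!$ and $e^{-c(k-2)/2}\le C/w$.

If $p=xd$ with $x\ge1$, use $(2p)!\ge(2p/e)^{2p-2}$. By (15), it suffices to show that

$$(1+x)^{-ck/(2x)}\le Cx/w.$$

For $x\le\sqrt k$, the left side is at most $2^{-c\sqrt k/2}\le C/w$. For $x>\sqrt k$, it is at most $e^{-c'w/x}\le x/(c'w)$. ∎

### B.2 Packing the bounded chains

**Lemma 5.** *Suppose that $I_g\ge R^2$, or that $K_g\ge8$ and $I_g\ge\max\{R,4\}$. There is a set $\mathcal P_g$ of at least $\max\{2,e^{cW_g}\}$ chains of type $g$ with the following properties.*

- *Each member $A$ has $\Gamma_A\preceq4$. Its values are multiples, by scalars in $[-1,1]$, of at most $I_g^2$ sign matrices.*
- *For distinct members $A,A'$, the average of $\|A(i)-A'(i)\|_{\rm F}^2$ is at least $r/2$.*

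*Proof.* Drop the subscript $g$. If $K\le7$, take $A(i)=S(i_1)$, where $S$ is a random sign matrix conditioned to be good. By Hoeffding's inequality, two independent draws violate the separation with probability at most $4e^{-Ir/32}$.

If $K\ge8$, let $s(i)^{\rm T}$ be the rows of a fixed good $I\times\rho$ matrix, and take

$$A(i)=s(i_1)\,\alpha(i_2,\dots,i_{K-1})\,s(i_K)^{\rm T},$$

conditioned on $\|\alpha\|^2\ge1/2$. The first property holds. Two draws are separated whenever $\langle\alpha,\alpha'\rangle\le1/4$. Lemma 4 and Markov's inequality bound the failure probability by $Cp^2(Cp/W)^{2p-2}$. With $p=\lfloor cW\rfloor$, this is at most $Ce^{-c'W}$.

In both cases, a union bound over pairs proves the lemma when $W$ exceeds an absolute constant. Otherwise take $\{A,-A\}$. ∎

### B.3 Hiding the coupled factors

The next lemma adapts to tensor rings the second moment method used for spiked tensors [19]. Put $\mu_*=1$ if $K_2\ge8$, and $\mu_*=\mu$ otherwise.

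**Lemma 6.** *For each $A\in\mathcal P_0$, there is a random chain $V$ of type 2 such that $\Gamma_V\succeq1/(8r)$ and all entries of $\mathfrak R(A,V)$ are at most $C\sqrt{\mu_*}$ in absolute value. For an independent copy $V'$, the overlap $O=\langle\mathfrak R(A,V),\mathfrak R(A,V')\rangle$ satisfies*

$$\mathbb Ee^{sO}\le\exp\Big(\frac{Cs^2}{rJ_2}\Big)\qquad(0\le s\le cP_2).\tag{16}$$

*Proof.* Write $I=I_2$, $K=K_2$ and $\Gamma=\Gamma_{A^{\rm T}}$. Then $O$ is the average of $\operatorname{vec}(V)^{\rm T}\Gamma\operatorname{vec}(V')$. The entries of $\Gamma$ lie in $[-1,1]$, and $\|\Gamma\|_{\rm op}\le4$ and $\|\Gamma\|_{\rm F}\le4\rho$. Also $P_2\le2W_2$.

In each case we condition a symmetric law on a symmetric event of probability at least $1/2$. By symmetry, $\mathbb Ee^{sO}-1=\mathbb E(\cosh sO-1)$, and conditioning one copy at most doubles this quantity. Since $2x-1\le x^2$, it at most squares the moment generating function.

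*Case 1: $K\ge8$.* Let $x(j)=\varepsilon(j)e_{\sigma(\mathsf a(j))}$, with independent random signs $\varepsilon(j)$ and a uniform permutation $\sigma$ of $[\rho]$. Let $\tilde x$ be an independent copy. Take

$$V(j)=x(j_1)\,\alpha(j_2,\dots,j_{K-1})\,\tilde x(j_K)^{\rm T},$$

conditioned on $\|\alpha\|^2\ge1/2$. Then $\Gamma_V\succeq1/(8r)$, and the entries of $\mathfrak R(A,V)$ lie in $[-1,1]$.

Before conditioning, $O=\xi\langle\alpha,\alpha'\rangle$ with independent factors. Here $\xi$ is an average of $I^2$ orthogonal random variables, each a signed, uniformly distributed entry of $\Gamma$. Thus $|\xi|\le1$ and $\mathbb E\xi^2\le16/(rI^2)$. Lemma 4 gives

$$\mathbb E\cosh sO-1\le\frac{16s^2}{rJ_2}\sum_{p\ge1}(Cs/P_2)^{2p-2},$$

which proves (16).

*Case 2: $K\le7$.* Take independent sign matrices $S_1,S_2$ and independent signs $\varepsilon_u(j_u)$. Put

$$V(j)=\begin{cases}\rho^{-1}S_1(j_1),&K=1,\\[2pt] \rho^{-3/2}S_1(j_1)S_2(j_2)\prod_{u=3}^K\varepsilon_u(j_u),&2\le K\le7.\end{cases}$$

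Every entry of $\mathfrak R(A,V)$ is at most $\rho^{3/2}$ in absolute value. Each entry is also a multiple, by a scalar in $[-1,1]$, of one of at most $I_0^2I^2$ polynomials in the signs of $S_1,S_2$. These polynomials have degree at most two and second moment one, so their $L_p$ norms are at most $p$ for $p\ge2$ [20, Theorem 9.21]. By Markov's inequality and a union bound, all of them are bounded by $C\ln(I_0I)$ with probability at least $0.9$.

Condition on this event and on $S_1,S_2$ being good. The entry bound then holds, and (1) gives $\Gamma_V\succeq1/(4r)$. To prove (16), fix good matrices $S'_1,S'_2$ and first leave $S_1,S_2$ unconditioned.

For $K=1$, the overlap is a Rademacher sum with variance at most $16/(rI)$. This gives (16).

For $K\ge2$, write $O=\xi O_2$. Here $\xi$ is a product of $K-2$ independent averages of $I$ signs, and

$$O_2=\rho^{-3}\sum\Gamma_{ac,a'c'}(G_1)_{ab,a'b'}(G_2)_{bc,b'c'},\qquad G_u=S_u^{\rm T}S'_u/I.$$

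The map $S_u\mapsto G_u$ has norm at most $\sqrt{2/I}$. The sum is a bilinear form in $G_1,G_2$ with matrix $\tilde\Gamma\otimes\mathrm{Id}_r$, where $\tilde\Gamma_{aa',cc'}=\Gamma_{ac,a'c'}$. We have $\|\tilde\Gamma\|_{\rm op}\le\|\tilde\Gamma\|_{\rm F}\le4\rho$. Consequently $O_2=\operatorname{vec}(S_1)^{\rm T}M\operatorname{vec}(S_2)$, with

$$\|M\|_{\rm op}\le\frac8{Ir},\qquad\|M\|_{\rm F}^2\le\frac{64}{I^2r}.$$

Compare each sign with a Gaussian, using $\cosh x\le e^{x^2/2}$. For $s\le cIr$, this gives

$$\mathbb E[e^{sO}\mid\xi]\le\det(1-s^2\xi^2M^{\rm T}M)^{-1/2}\le\exp\big(s^2\xi^2\|M\|_{\rm F}^2\big).$$

After conditioning $S_1,S_2$, the bound becomes $e^{\vartheta\xi^2}$, where $\vartheta=128s^2/(I^2r)\le I/4$. Since $P_2\asymp Ir$, this settles $K=2$.

For $K\ge3$, write $\xi=\xi_3\xi'$, where $\xi_3$ is the first average of signs. Gaussian comparison gives

$$\mathbb E[e^{\vartheta\xi^2}\mid\xi']\le(1-2\vartheta\xi'^2/I)^{-1/2}\le1+2\vartheta\xi'^2/I.$$

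The right side has mean $1+2\vartheta I^{-(K-2)}$, which proves (16). ∎

### B.4 Bounding the excess risk from below

We use observations $y\in\{\pm1\}$, which satisfy (4) whenever the entries lie in $[-1,1]$. Let $\mathbb P$ be the law of $m$ samples from a possibly random tensor $F$. Let $\mathbb Q$ be their law when $F=0$, and let $F'$ be an independent copy of $F$. Expanding the squared likelihood ratio gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\ln\mathbb E\big(1+\langle F,F'\rangle\big)^m\le\ln\mathbb Ee^{m\langle F,F'\rangle}.\tag{17}$$

If $n\ge2$ laws all have divergence at most $(\ln n)/8$ from a common law, then every test between them has average error at least $1/5$. This follows from Fano's inequality for $n\ge3$ and from Pinsker's inequality for $n=2$ [21, Chapter 2].

We construct four families. By (2) and (12), the targets within each have squared distance at least $\lambda^2/16$. Once the divergence condition is checked, each family therefore gives $\mathcal E^*\ge\lambda^2/64$. The constant $c$ in each choice of $\lambda$ is taken small enough for this condition and for the entries to lie in $[-1,1]$.

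*Family 1: the uncoupled target factors.* Suppose that Lemma 5 applies to type 1. Take $\mathcal T_1=\lambda\mathfrak R(E_0,U)$ for $U\in\mathcal P_1$. Let every auxiliary tensor be $\mathfrak R(E_0,S)$, for a fixed good $I_2\times r$ matrix $S$. By (3), the transfer coefficient is at most $8\lambda^2\le1$. The auxiliary law is fixed, so (17) permits

$$\lambda^2=c\min\{1,W_1/m_1\}.$$

If Lemma 5 does not apply, then $K_1\le7$ and $I_1<R^2$. In that case $W_1\le CR^4$, and the next family suffices.

*Family 2: the basis of the coupled space.* A random $r\times r$ sign matrix has operator norm at most $C\sqrt r$ with probability at least $1/2$ [15, Theorem 4.4.5]. The argument of Lemma 5 gives at least $\max\{2,e^{cr^2}\}$ such matrices, at pairwise squared Frobenius distance at least $r^2$. Perturb them slightly to obtain invertible matrices $G$ with entries in $[-1,1]$, norm at most $C\sqrt r$, and squared distances at least $r^2/2$.

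Fix a balanced map $\mathsf b:[I_0]\to[r]$ and a good $I_2\times r$ matrix $S$. Define chains by

$$\operatorname{vec}(A_G(i))^{\rm T}=G(\mathsf b(i_1),:),\qquad\operatorname{vec}(V_G(j)^{\rm T})=G^{-1}S(j_1,:)^{\rm T}.$$

Take $\mathcal T_1=\lambda\mathfrak R(A_G,E_1)$, and let every auxiliary tensor be $\mathfrak R(A_G,V_G)$. The auxiliary entries equal $S(j_1,\mathsf b(i_1))$, so they do not depend on $G$. Since $\Gamma_{V_G}\succeq c/r$, (3) bounds the transfer coefficient by $C\lambda^2\le1$. Hence we may take

$$\lambda^2=c\min\{1,R^4/m_1\}.$$

*Family 3: the coupled factors.* Take $\mathcal T_1=\lambda\mathfrak R(A,E_1)$ for $A\in\mathcal P_0$. Let every auxiliary tensor be $4\lambda\kappa^{-1/2}\mathfrak R(A,E_2)$. The transfer coefficient is at most $\kappa$ by (3) and (12). The divergence is at most $\lambda^2(m_1+16m_2/\kappa)$. Since $W_0\ge P_0/2$, we may take

$$\lambda^2=c\min\{1,\ P_0/m_1,\ \kappa P_0/m_2\}.$$

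*Family 4: the uncoupled auxiliary factors.* Keep the targets of Family 3. Let the $n$-th auxiliary tensor be $\gamma\mathfrak R(A,V_n)$, where $\gamma^2=32\lambda^2/\kappa$ and the $V_n$ are independent draws from Lemma 6. Every realization has transfer coefficient at most $\kappa$. Put

$$\Phi=\min\{NP_2,R\sqrt{NJ_2P_0}\},\qquad\lambda^2=c\min\Big\{1,\ \frac{P_0}{m_1},\ \frac{\kappa\Phi}{m_2},\ \frac{\kappa}{\mu_*}\Big\}.$$

The last term keeps the auxiliary entries in $[-1,1]$. For $s=m_2\gamma^2/N$, we have $Ns\le32c\Phi$, so (16) applies. By (17) and independence over $n$, the law of the data given $A$ has divergence at most

$$m_1\lambda^2+\frac{CNs^2}{rJ_2}\le(c+Cc^2)P_0\le\tfrac18\ln|\mathcal P_0|.$$

The worst-case error probability is at least its average over $A$ and the $V_n$, so the testing bound applies.

Without the term $\kappa/\mu_*$, the largest of the four lower bounds is at least $c\varrho$, because $P_1=W_1+R^4$ and $\Psi_0=P_0+\Phi$. That term has no effect under (b) or (c). Under (a) with $K_2\le7$, we have $\Phi\le NP_2\le CP_0$, so Family 4 is not needed. In every other case the term costs at most a factor $\mu$, since $\kappa\ge1$. ∎
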